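# Routing Has a Range: Sharp Limits of Token-Level Selection among KL-Regularized Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level teacher selection makes on-policy distillation (OPD) imitate a policy stitched together from several teachers. We determine how much better or worse than the teachers this policy can be. We assume that each teacher is an exact KL-regularized fine-tune of a common base, with a reward in $[0,1]$ and KL coefficient $1/D$, and that the router selects or arithmetically mixes next-token distributions.

Let $\kappa=\tanh(D/2)$. If two teachers give an event probability $x\le 1/2$, then every router, at every horizon, gives it probability between $\frac{1-\kappa}{2}(2x)^{1+\kappa}$ and $\frac{1+\kappa}{2}(2x)^{1-\kappa}$. Both ends are sharp, constants included. On the same instances, a tabular student trained with expected gradients comes arbitrarily close to the upper end under hard entropy routing and to the lower end under hard Hellinger routing.

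For $C$ teachers, the exponent $1-\kappa$ becomes $\exp(-(1+o(1))(C-1)\sigma(D))$ as $(C-1)\sigma(D)\to\infty$, where $\sigma(D)$ is the logarithm of Specht's ratio at $e^D$. For fixed $D$, the smallest pool in which a router can lift success probability from $\delta$ to a constant has $(1+o(1))\log\log(1/\delta)/\sigma(D)$ teachers.

## 1 Introduction

A common post-training recipe fine-tunes several specialists from one base model and then merges them into a student. OPD performs the merge by querying teachers on the student's own rollouts (Agarwal et al., 2024). The teacher can be chosen once per prompt (Ma et al., 2026) or afresh at every token (Yin et al., 2026).

Wei, Woo, Ozkara and Park (2026) give a theory of the second option. They observe that the best router is at least as good as a fixed teacher, because constant routers are allowed. They then split the student's suboptimality into a competence gap and an imitation gap, and prove learning-time and diversity guarantees at a single prefix. Their conclusion asks for routers that make more use of the reward.

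Once the teacher changes within a rollout, however, the competence gap belongs to a new policy, which need not be any mixture of the teachers' response distributions. Its quality limits what a better router can offer a student that fits its target. It also decides whether diversity at one prefix survives over a whole response. We characterize this quality for teachers that are exact KL-regularized fine-tunes of one base with bounded rewards.

Our contributions are as follows.

- For two teachers, we find the exact range of the routed reward (Theorem 1). The bounds do not depend on the horizon or vocabulary, and they apply to routers that know the reward.
- We show that the hard entropy and Hellinger routers used by Wei et al. approach opposite ends of this range under tabular, expected-gradient OPD (Theorem 2). This gives sharp sequence-level counterparts of their per-mode and undercoverage bounds (Corollary 1).
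- For many teachers, we determine the logarithm of the best exponent to leading order (Theorem 3). Routing can make an event likely even though its probability under every teacher is doubly exponentially small in the number of teachers (Corollary 2).

Appendix A covers earlier work and the origins of our techniques.

## 2 Preliminaries

### 2.1 Teachers and Rewards

Fix a prompt and omit it from the notation. Responses lie in $\mathcal V^H$, where $\mathcal V$ is finite, and all policies have full support. For a prefix $s$, let $\pi(s)$ be the probability that a response from $\pi$ begins with $s$.

Given a reward $R:\mathcal V^H\to[0,1]$, put $J(\pi)=\mathbb E_\pi R$. The teachers are $\pi_1,\dots,\pi_C$, with $C\ge2$. Their largest and smallest values of $J$ are $J_{\max}$ and $J_{\min}$.

**Assumption 1 ($D$-tilted teachers).** For a given $D>0$, there are a base policy $\pi_0$ and functions $r_i:\mathcal V^H\to[0,1]$ such that
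$$\pi_i(y)=\pi_0(y)e^{Dr_i(y)}/Z_i ,$$
where $Z_i$ is a normalizing constant.

Equivalently, $\pi_i$ maximizes $\mathbb E_\pi r_i-D^{-1}\mathrm{KL}(\pi\|\pi_0)$. The training rewards $r_i$ need not be related to $R$. Any finite family of full-support teachers satisfies the assumption for some $D$. Throughout, we write
$$K=e^D,\qquad \kappa=\frac{K-1}{K+1}=\tanh(D/2).$$
Summing over the completions of a prefix gives
$$Z_i\pi_i(s)\le K\,Z_j\pi_j(s)\qquad\text{for all }i,j,s. \tag{1}$$

### 2.2 Tabular On-Policy Distillation

Our training examples use $\mathcal V=\{0,1\}$ and one student logit $\theta_s$ per prefix. Let $\theta_s^\star$ be the logit of the current target at $s$. The expected token-level reverse-KL update of Wei et al., with prefixes and targets held fixed, is
$$\theta_s\leftarrow\theta_s-\eta\,\pi_\theta(s)\,\pi_\theta(1\mid s)\,\pi_\theta(0\mid s)\,(\theta_s-\theta_s^\star). \tag{2}$$
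By *tabular OPD* we mean this update, started at $\pi_0$, with a fixed $\eta\in(0,4]$ and with the router recomputed at every iteration.

## 3 Token-Level Routing

A router assigns a probability vector $w(s)$ over teachers to each prefix. It defines the *routed teacher*
$$\pi_w(\cdot\mid s)=\sum_{i=1}^C w_i(s)\,\pi_i(\cdot\mid s).$$
A router is *hard* if every $w(s)$ is a point mass. The definition includes the section, entropy, Hellinger and feature routers of Wei et al. at every temperature. A student with zero full-vocabulary OPD loss equals $\pi_w$, where $w$ is evaluated at that student.

**Entropy routing.** The hard entropy router selects the teacher whose next-token distribution has the least entropy.

**Hellinger routing.** The hard Hellinger router selects the teacher whose next-token distribution is nearest to the current student's in Hellinger distance.

## 4 Theoretical Limits of Teacher Routing

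### 4.1 The Competence of the Routed Teacher

Define the increasing concave function
$$\Phi(x)=\begin{cases}\dfrac{1+\kappa}{2}\,(2x)^{1-\kappa},&0\le x\le\frac12,\\[2mm] 1-\dfrac{1-\kappa}{2}\,(2-2x)^{1+\kappa},&\frac12\le x\le1.\end{cases}$$

**Theorem 1 (Range of two-teacher routing).** For two $D$-tilted teachers, every router and every reward in $[0,1]$ satisfy
$$1-\Phi(1-J_{\min})\le J(\pi_w)\le\Phi(J_{\max}).$$
In particular, if $\pi_1(E)=\pi_2(E)=x\le1/2$, then
$$\frac{1-\kappa}{2}(2x)^{1+\kappa}\le\pi_w(E)\le\frac{1+\kappa}{2}(2x)^{1-\kappa}. \tag{3}$$

**Proof sketch.** Under $\pi_w$, the two ratios $Z_i\pi_i(s)/\pi_w(s)$ are martingales whose increments never have the same strict sign. By (1), they stay in a cone. We construct a function on this cone that is concave along every such increment and dominates the relevant payoff. Optimizing its scale gives $\Phi$. Appendix B contains the proof.

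If Assumption 1 holds for every prompt, Jensen's inequality lets us average over prompts. The reward of any token-level router is then at most $\Phi$ of the reward of the best prompt-level router.

### 4.2 Entropy and Hellinger Routing Reach the Two Extremes

**Theorem 2 (Sharpness under training).** Let $D>0$, $x\in(0,1/2]$ and $\delta>0$. There are a base policy, two $D$-tilted teachers on a binary vocabulary, and an event $E$ with $\pi_1(E)=\pi_2(E)=x$, such that tabular OPD converges under both hard routers. The limits satisfy
$$\pi_{\rm ent}(E)\ge\frac{1+\kappa}{2}(2x)^{1-\kappa}-\delta,\qquad \pi_{\rm Hel}(E)\le\frac{1-\kappa}{2}(2x)^{1+\kappa}+\delta .$$
Both limits are routed teachers.

**Proof sketch.** The teachers take turns being the one more likely to emit a rare stopping token, so their long-run stopping rates agree. Entropy routing always selects the lower rate. The base is nearer to the higher rate in Hellinger distance, and training preserves that choice. One further token produces the exact constants. See Appendix C.

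Taking $R=\mathbf 1_E$ or $R=1-\mathbf 1_E$ shows that both bounds of Theorem 1 are sharp at every common teacher reward in $(0,1)$.

For example, take $K=3$ and an event of probability 2% under each teacher. Its routed probability lies between 0.2% and 15%, and the two routers can approach these values on one instance. The event may represent success or failure. Hence neither router is uniformly better, and either can leave a fully converged student worse than both teachers.

### 4.3 Coverage of Complete Responses

Wei et al. consider $M$ successful modes, each identified by one token and given mass $c/M$ by both teachers. When the student can represent the teachers exactly, their bounds give mass $c/M$ to every mode and zero undercoverage. The next result gives the best possible replacements when modes are sets of complete responses.

**Corollary 1 (Sequence-level coverage).** Suppose two $D$-tilted teachers give mass $c/M$ to each of $M$ disjoint sets $G_j\subseteq\mathcal V^H$, where $0<c\le1/2$. For every router, every $j$ and every $N>1/c$,
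$$\pi_w(G_j)\ge\frac{1-\kappa}{2}\Big(\frac{2c}{M}\Big)^{1+\kappa}, \tag{4}$$
$$\frac1M\,\#\Big\{j:\pi_w(G_j)\le\frac1{MN}\Big\}\le\frac{1}{2c}\big((1-\kappa)cN\big)^{-1/\kappa}. \tag{5}$$
Both bounds are sharp for the limit of tabular OPD with hard Hellinger routing. One mode can come arbitrarily close to (4). For any $m\le M$ with $m/M$ strictly below the right side of (5), there is an instance with at least $m$ undercovered modes.

Thus the per-mode guarantee falls from order $1/M$ to order $1/M^{1+\kappa}$, with no approximation error in the student.

### 4.4 Many Teachers

Let $\alpha(C,D)$ be the supremum of the exponents $\alpha\ge0$ for which an inequality
$$J(\pi_w)\le B\,J_{\max}^{\alpha}$$
holds for all pools of $C$ $D$-tilted teachers, all routers and all rewards in $[0,1]$. The constant $B$ may depend on $\alpha,C,D$, but not on the horizon or vocabulary. Theorems 1 and 2 give
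$$\alpha(2,D)=1-\kappa=\frac{2}{e^D+1}.$$

The general answer involves the logarithm of Specht's ratio,
$$\sigma(D)=\max_{0\le t\le1}\big\{\log(1-t+te^D)-tD\big\}=\log\frac{e^D-1}{D}-1+\frac{D}{e^D-1}. \tag{6}$$
This function is positive and continuous. It satisfies $\sigma(D)\sim D^2/8$ as $D\to0$ and $\sigma(D)\sim D$ as $D\to\infty$.

**Theorem 3 (The exponent for many teachers).** Along every sequence of pairs $(C,D)$ with $(C-1)\sigma(D)\to\infty$,
$$\log\frac1{\alpha(C,D)}=(1+o(1))\,(C-1)\,\sigma(D).$$

**Proof sketch.** To limit the router, we use the product of the teachers' posterior weights as a potential. Specht's ratio controls its range.

For the construction, note that a teacher can depart from the base only until its likelihood ratio reaches the edge of the allowed interval. While one group of teachers is active, the idle teachers place small bets on the tokens that this group favors. Under the router these bets usually win and restore the idle teachers' ratios. The process halts only when almost every group fails in quick succession. Appendix D proves both directions.

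**Corollary 2 (Doubly logarithmic pools).** Fix $D>0$ and $J_0\in(0,1)$. Let $C^\star(\delta)$ be the least size of a $D$-tilted pool for which some router and reward have $J_{\max}\le\delta$ and $J(\pi_w)\ge J_0$. As $\delta\to0$,
$$C^\star(\delta)=(1+o(1))\,\frac{\log\log(1/\delta)}{\sigma(D)}.$$

Replacing $R$ by $1-R$ gives the same threshold for routing teachers that each fail with probability at most $\delta$ into a policy that fails with constant probability.

## 5 Conclusion

For two KL-regularized teachers, $\Phi$ is the exact ceiling on the reward of a routed teacher. Existing routers already approach it on suitable instances, and they also approach the matching floor. The exponent in the ceiling decays exponentially with the size of the pool.

Three restrictions matter. The bounds concern the routed teacher and students that fit it, so a student with limited capacity may behave differently. They are weak when $D$ is large, although every example remains valid for all larger $D$. Finally, the many-teacher construction uses a purpose-built router, and we do not know whether entropy or Hellinger routing attains the same rate.

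**AI use statement.** This paper was written by an AI system. Its proofs have not been independently reviewed or machine-checked.

## Appendix A. Related Work

**Token-level teacher selection.** Entropy routing is due to Yin et al. (2026). Hellinger routing and the uniform-mode model are due to Wei et al. (2026), who adapt undercoverage from Chen et al. (2025). The diversity theorem of Wei et al. concerns one prefix, so Corollary 1 limits its extension without contradicting it. Xu et al. (2026) find experimentally that confidence is an unreliable routing signal. Their soft routers average log-probabilities and fall outside our model.

**Limits of combining language models.** Xiong et al. (2026) bound the suboptimality of ideal routing by $H\Delta$ when some expert is $\Delta$-optimal at every prefix. They also show that a good router can be impossible to identify from limited observations. Our bounds instead concern what any router can express. Meng et al. (2026) bound the divergence of a switching policy by summing token-level thresholds along the response. Di et al. (2026) note that posterior weights reproduce the sequence-level mixture, and they exhibit failures of geometric aggregation. We know of no earlier sharp horizon-free bound for arbitrary routing under Assumption 1.

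**Pasting probability measures.** The set of routed teachers is the rectangular, or m-stable, hull of the teachers (Epstein and Schneider, 2003; Delbaen, 2006). Reverse Hölder inequalities for exponentials of BMO martingales (Kazamaki, 1994) already suggest that some positive horizon-free exponent exists. Our contribution is the exact curve and the dependence on the pool size.

**Sharp martingale inequalities.** Appendix B uses the special-function method of Burkholder (1984). Its two power-law pieces are Burkholder functionals restricted to diagonal matrices. Astala et al. (2012) treat these functionals, including negative exponents. Related special functions for bounded martingales, where the domain is a strip, appear in Bañuelos and Osękowski (2013) and Stolyarov et al. (2023). Here we join the two power laws on a cone through a bilinear piece.

The alternating example in Appendix C is a staircase in the sense of Faraco (2003) and Boros et al. (2011). Appendix D uses the reverse AM–GM inequality of Specht (1960) and the likelihood-ratio test from Stein's lemma. We prove the forms that we need.

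## Appendix B. Proofs for Two-Teacher Routing

We first construct the special function and then apply it to the likelihood ratios.

### B.1 The Special Function

Set
$$p=\frac1\kappa,\qquad b=\frac{1-\kappa^2}{4},\qquad A=\frac{\kappa(1+\kappa)}2,\qquad \ell(u,v)=1-2b(u+v).$$
These constants satisfy
$$K(p-1)=p+1,\qquad A=b(K-1)=1-4b+b(1-1/K).$$
For $u,v>0$, define
$$\begin{aligned}
F(u,v)&=b(Ku-v)u^{-p},\\
P(u,v)&=A-b(u-1)-b(v-1)+bp(u-1)(v-1),\\
G(u,v)&=\ell(u,v)+b(u-v/K)v^{p}.
\end{aligned}$$
Let $W$ be the symmetric function on $(0,\infty)^2$ given, for $u\le v$, by
$$W(u,v)=\begin{cases}F(u,v),&1\le u\le v,\\ P(u,v),&u\le1\le v,\\ G(u,v),&u\le v\le1.\end{cases}$$
On the diagonal,
$$W(t,t)=\begin{cases}\frac{\kappa(1+\kappa)}2\,t^{1-p},&t\ge1,\\[1mm] 1-(1-\kappa^2)t+\frac{\kappa(1-\kappa)}2\,t^{1+p},&t\le1.\end{cases} \tag{7}$$

**Lemma 1 (Concavity and majorization).**

1. $W$ is well defined and continuously differentiable.
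2. $W$ is concave along every segment whose direction $(h_1,h_2)$ satisfies $h_1h_2\le0$.
3. $W\ge\max(\ell,0)$ on the cone $\{1/K\le u/v\le K\}$.

*Proof.* Using $K(p-1)=p+1$, we compute
$$\begin{aligned}
F_u&=bu^{-p-1}\big(pv-(p+1)u\big),& F_v&=-bu^{-p},\\
G_u&=-2b+bv^p,& G_v&=-2b+bv^{p-1}\big(pu-(p-1)v\big).
\end{aligned}$$
It follows that
$$P(u,v)=F(1,v)+F_u(1,v)(u-1)=G(u,1)+G_v(u,1)(v-1). \tag{8}$$
So values and gradients match across $u=1$ and $v=1$. On the diagonal, $F_u=F_v$ and $G_u=G_v$, so the symmetric extension is also continuously differentiable. This proves part 1.

The second derivatives are
$$\begin{aligned}
F_{uu}&=bp(p+1)u^{-p-2}(u-v),&F_{uv}&=bpu^{-p-1},&F_{vv}&=0,\\
P_{uu}&=0,&P_{uv}&=bp,&P_{vv}&=0,\\
G_{uu}&=0,&G_{uv}&=bpv^{p-1},&G_{vv}&=bp(p-1)v^{p-2}(u-v).
\end{aligned}$$
On every piece, the pure second derivatives are nonpositive and the mixed derivative is positive. Hence the second derivative in direction $(h_1,h_2)$ is nonpositive when $h_1h_2\le0$. A segment splits into finitely many subsegments, each within one piece, so part 1 gives part 2.

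For part 3, assume $u\le v\le Ku$. Then $F\ge0$ and $G\ge\ell$ by definition. We check each piece.

- Suppose $u\le1\le v$. The function $F(\cdot,v)$ is concave on $(0,v]$, and $G(u,\cdot)$ is concave on $[u,\infty)$. By (8), $P\ge F\ge0$ and $P\ge G\ge\ell$.
- Suppose $1\le u\le v$. The function $F-\ell$ has $v$-derivative $b(2-u^{-p})>0$, and its derivative along the diagonal is twice that. So $F-\ell\ge(F-\ell)(1,1)=A-\kappa^2>0$.
- Suppose $u\le v\le1$. We have $G_u=b(v^p-2)<0$, and the derivative along the diagonal is twice that. So $G(u,v)\ge G(v,v)\ge G(1,1)=A>0$. ∎

### B.2 Proof of Theorem 1

Let $\lambda_i=Z_i/(Z_1+Z_2)$, and let $\bar\pi=\lambda_1\pi_1+\lambda_2\pi_2$ be the mixture of response distributions. Put $x=J(\bar\pi)\le J_{\max}$. For a scale $t>0$, define
$$u(s)=\frac{2t\lambda_1\pi_1(s)}{\pi_w(s)},\qquad v(s)=\frac{2t\lambda_2\pi_2(s)}{\pi_w(s)}.$$
By (1), this pair lies in the cone of Lemma 1. Appending a token $a$ changes it by
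$$\Big(u(s)\,\frac{\pi_1(a\mid s)-\pi_w(a\mid s)}{\pi_w(a\mid s)},\ \ v(s)\,\frac{\pi_2(a\mid s)-\pi_w(a\mid s)}{\pi_w(a\mid s)}\Big).$$
This increment has mean zero under $\pi_w(\cdot\mid s)$. Its coordinates have nonpositive product, because $\pi_w(a\mid s)$ lies between the two teacher probabilities.

By Lemma 1, the new value of $W$ is at most its tangent approximation at the old point. Thus $W(u,v)$ is a supermartingale under $\pi_w$, and for the complete response $y$,
$$\mathbb E_{\pi_w}W(u(y),v(y))\le W(2t\lambda_1,2t\lambda_2)\le W(t,t).$$
The last step uses symmetry and concavity in direction $(1,-1)$.

Now $\ell(u(y),v(y))=1-(1-\kappa^2)t\,\bar\pi(y)/\pi_w(y)$, and $R\ell\le\max(\ell,0)\le W$. Taking expectations gives
$$J(\pi_w)\le(1-\kappa^2)tx+W(t,t). \tag{9}$$
If $0<x\le1/2$, choose $t=(2x)^{-\kappa}\ge1$. By (7), the right side of (9) equals
$$\tfrac12\big[(1-\kappa^2)+\kappa(1+\kappa)\big](2x)^{1-\kappa}=\Phi(x).$$
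If $1/2\le x<1$, choose $t=(2-2x)^\kappa\le1$. The right side then equals
$$1-\tfrac12\big[(1-\kappa^2)-\kappa(1-\kappa)\big](2-2x)^{1+\kappa}=\Phi(x).$$
If $x\in\{0,1\}$, full support makes $R$ constant and the bound is immediate.

Hence $J(\pi_w)\le\Phi(J_{\max})$. Applying this to $1-R$ gives the lower bound. ∎

## Appendix C. Proofs for Sharpness and Undercoverage

We show that training preserves the initial routing, and then construct the teachers.

### C.1 Convergence of Tabular OPD

Put $g(q)=\arcsin\sqrt q$. The squared Hellinger distance between $\mathrm{Ber}(q)$ and $\mathrm{Ber}(q')$ is $1-\cos(g(q)-g(q'))$. So Hellinger routing selects the nearest teacher in the coordinate $g$.

**Lemma 2 (The initial routing persists).** Consider tabular OPD with hard entropy or hard Hellinger routing between two teachers. Suppose the initial choice is strict at every prefix where their next-token distributions differ. Then the student converges to the initial routed teacher.

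*Proof.* The coefficient of $\theta_s-\theta_s^\star$ in (2) lies in $(0,1]$. Each logit therefore moves toward its target without passing it.

Entropy scores do not depend on the student. For Hellinger routing, the update reduces the $g$-distance to the selected teacher by the full length of the move. It reduces the distance to the other teacher by at most that length. In both cases the targets never change.

All logits consequently stay in a compact set, where the coefficients in (2) are bounded away from zero. Each logit converges geometrically to its target. ∎

### C.2 Proof of Theorem 2

Fix $L\in(1,K)$ and a small $h>0$. Put
$$n=\Big\lfloor\frac{\log(1/(2x))}{(L+1)h}\Big\rfloor .$$

**The teachers.** Responses have $2n+2$ tokens.

1. The first token is a fair coin under both teachers. It decides which teacher plays role I and which plays role II.
2. The next $2n$ tokens are *stopping tokens*. While all stopping tokens so far are $0$, role I emits $1$ with probabilities $h,Lh,h,Lh,\dots$, and role II with probabilities $Lh,h,Lh,h,\dots$. After a stopping token equals $1$, both teachers use fair coins for all remaining tokens.
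3. If every stopping token is $0$, the last token is $1$ with probability $\frac L{L+1}$ in role I and $\frac1{L+1}+h$ in role II.

Let $E_0$ be the event that every stopping token is $0$ and the last token is $1$. Both teachers give it probability
$$x_h=\big((1-h)(1-Lh)\big)^n\,\frac{1+h}2\ \longrightarrow\ x\qquad(h\to0).$$

**The base.** On a complete response, the likelihood ratio of role I to role II is one of
$$\frac1L,\qquad \frac{L(1-h)}{1-Lh},\qquad \frac{L}{1+(L+1)h},\qquad \frac1{L-(L+1)h}.$$
For small $h$, all four lie in $[1/K,K]$. Take $\pi_0=(\pi_1+\pi_2)/2$ as a mixture of response distributions. Then
$$\frac{\pi_i}{\pi_0}\in\Big[\frac2{K+1},\frac{2K}{K+1}\Big],$$
so Assumption 1 holds.

**Entropy routing.** For small $h$, the router strictly prefers probability $h$ to probability $Lh$. At the last token it strictly prefers role I, whose probability is farther from $1/2$. By Lemma 2,
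$$\pi_{\rm ent}(E_0)=(1-h)^{2n}\frac L{L+1}\ \longrightarrow\ \frac L{L+1}(2x)^{2/(L+1)}. \tag{10}$$

**Hellinger routing.** The base's next-token distribution is the posterior-weighted average of the teachers' distributions. Before a stop, the posterior weights are $1/2+O(h)$, uniformly in the position. The $g$-coordinates of the low rate, the base and the high rate are therefore
$$\sqrt h,\qquad \sqrt{(L+1)h/2},\qquad \sqrt{Lh},$$
up to factors $1+O(h)$. Since $\sqrt{(L+1)/2}>(1+\sqrt L)/2$, the high rate is strictly nearer for small $h$.

At the last token the posterior weights are equal. The base has probability $\mu=(1+h)/2$, and roles I and II have probabilities $\mu+d$ and $\mu-d$ for some $d>0$. The derivative $g'(q)=1/(2\sqrt{q(1-q)})$ increases strictly with $|q-1/2|$. As $\mu>1/2$,
$$g(\mu+d)-g(\mu)>g(\mu)-g(\mu-d).$$
So role II is selected. By Lemma 2,
$$\pi_{\rm Hel}(E_0)=(1-Lh)^{2n}\Big(\frac1{L+1}+h\Big)\ \longrightarrow\ \frac1{L+1}(2x)^{2L/(L+1)}. \tag{11}$$
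As $L\uparrow K$, the limits in (10) and (11) tend to the upper and lower ends of (3).

**Making the teacher probability exactly $x$.** Fix a small $\zeta>0$ and append one token with the same conditional law under both teachers and the base. It equals $1$ with probability $1-\zeta$ on $E_0$, and with probability
$$\frac{x-(1-\zeta)x_h}{1-x_h}$$
off $E_0$. This number lies in $(0,2\zeta)$ for small $h$.

Let $E$ be the event that the new token is $1$. Then $\pi_i(E)=x$, and the probabilities of $E$ and $E_0$ differ by at most $2\zeta$ under either limit. Choose $L$ near $K$, then $\zeta$ small, and then $h$ small. ∎

### C.3 Proof of Corollary 1

Inequality (4) is (3) with $x=c/M$.

Let $f$ be the left side of (5), and assume $f>0$. The union of the undercovered modes has mass $cf\le1/2$ under each teacher and mass at most $f/N$ under $\pi_w$. By (3),
$$(1-\kappa)\,cf\,(2cf)^\kappa\le f/N.$$
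This rearranges to (5).

For sharpness, take $1\le m\le M$ and apply Theorem 2 with $x=cm/M$. Append tokens, with a common conditional law under the teachers and the base, that generate a label as follows.

- On $E$, the label is uniform on $\{1,\dots,m\}$.
- Off $E$, each label in $\{m+1,\dots,M\}$ has probability $c/(M(1-x))$, and label $0$ takes the remaining mass.

Each rule can be implemented with full support by a finite binary tree padded with fair coins.

Let $G_j$ be the set of responses with label $j$. Both teachers give each $G_j$, $j\ge1$, mass $c/M$. For $j\le m$, the trained student gives it mass $\pi_{\rm Hel}(E)/m$, which is arbitrarily close to
$$\frac{1-\kappa}{2m}\Big(\frac{2cm}M\Big)^{1+\kappa}.$$
For $m=1$ this is the right side of (4). It is strictly below $1/(MN)$ exactly when $m/M$ is strictly below the right side of (5). ∎

## Appendix D. Proofs for Many-Teacher Routing

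Section D.1 bounds every router, and Section D.2 builds teachers from a hypothesis test. Section D.3 chooses the test and matches the bounds.

### D.1 A Bound for Every Router

**Lemma 3 (Moment bound).** Put $Q=\min(C,K)$ and $\log\Gamma=\min\{(C-1)D,\ C\sigma(D)\}$. For $C$ $D$-tilted teachers, every router satisfies
$$J(\pi_w)\le2J_{\max}^{\alpha_0},\qquad \alpha_0=\frac1{101\,Q\,\Gamma\,(1+\log\Gamma)}.$$

*Proof.* Drawing a teacher from $w(s)$ independently at each prefix expresses $\pi_w$ as a mixture of hard-routed policies. We may therefore assume that $w$ is hard.

**The potential.** Let $\lambda_j=Z_j/\sum_kZ_k$ and $\bar\pi=\sum_j\lambda_j\pi_j$. Define
$$z_j(s)=\frac{C\lambda_j\pi_j(s)}{\bar\pi(s)},\qquad V(s)=\prod_{j=1}^C z_j(s)^{-1}.$$
The $z_j$ have average $1$, and their pairwise ratios are at most $K$ by (1). We claim that
$$1\le V\le\Gamma,\qquad z_j\le Q,\qquad 1/z_j\le eV. \tag{12}$$

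The AM–GM inequality gives $V\ge1$. Also $V\le\prod_j(\max_kz_k/z_j)\le K^{C-1}$. For the other bound on $V$, write $z_j/\min_kz_k=1-t_j+t_jK$ with $t_j\in[0,1]$, and let $\bar t$ be the average of the $t_j$. Concavity gives $\log(1-t_j+t_jK)\ge t_jD$, so
$$\tfrac1C\log V\le\log(1-\bar t+\bar tK)-\bar tD\le\sigma(D).$$
The bound $z_j\le Q$ follows from $\sum_kz_k=C$ and $\min_kz_k\le1$. Finally, $\prod_{k\ne j}z_k\le(C/(C-1))^{C-1}\le e$. This proves (12).

Set
$$\epsilon=\frac1{1+\log\Gamma},\qquad \gamma=\frac{\epsilon}{100\,Q\Gamma},\qquad U(s)=\Big(\frac{\pi_w(s)}{\bar\pi(s)}\Big)^{1+\gamma}\big(2\Gamma^{1+\epsilon}-V(s)^{1+\epsilon}\big).$$
We show that $U$ is a supermartingale under $\bar\pi$.

**One step.** Fix a prefix $s$ where teacher $i$ is selected, and write $V=V(s)$. Expectations below are over $a\sim\bar\pi(\cdot\mid s)$. Put
$$\xi_j=\frac{\pi_j(a\mid s)}{\bar\pi(a\mid s)}=\frac{z_j(sa)}{z_j(s)},\qquad \Delta=-\mathbb E\log\xi_i .$$
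Then $\mathbb E\xi_j=1$ and $\mathbb E\log\xi_j\le0$ for every $j$. By (12), $\xi_i\le eQV$. Appending $a$ multiplies $\pi_w/\bar\pi$ by $\xi_i$ and divides $V$ by $\prod_j\xi_j$. So it suffices to prove
$$2\Gamma^{1+\epsilon}\big(\mathbb E\xi_i^{1+\gamma}-1\big)\le V^{1+\epsilon}\Big(\mathbb E\Big[\xi_i^{\gamma-\epsilon}\prod_{j\ne i}\xi_j^{-1-\epsilon}\Big]-1\Big). \tag{13}$$

Since $y-1\ge\log y$, the right side is at least $V^{1+\epsilon}(\epsilon-\gamma)\Delta$.

For the left side, compare the functions $\xi^{1+\gamma}-1-(1+\gamma)(\xi-1)$ and $\xi-1-\log\xi$. Both vanish with their first derivatives at $1$. The ratio of their second derivatives is $\gamma(1+\gamma)\xi^{1+\gamma}$. Integrating twice within $(0,eQV]$ and taking expectations gives
$$\mathbb E\xi_i^{1+\gamma}-1\le\gamma(1+\gamma)(eQV)^{1+\gamma}\Delta .$$
We have $\Gamma^\epsilon\le e$, $1+\gamma\le1.01$ and $(eQ)^\gamma\le e^{0.01}$. The left side of (13) is therefore at most
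$$16\,Q\Gamma\gamma\,V^{1+\gamma}\Delta=0.16\,\epsilon\,V^{1+\gamma}\Delta .$$
As $\gamma\le\epsilon/100$ and $V\ge1$, this proves (13).

**Conclusion.** The last factor in $U$ lies between $\Gamma^{1+\epsilon}$ and $2\Gamma^{1+\epsilon}$. Hence $\mathbb E_{\bar\pi}(\pi_w/\bar\pi)^{1+\gamma}\le2$. Hölder's inequality and $0\le R\le1$ give
$$J(\pi_w)\le2J(\bar\pi)^{\gamma/(1+\gamma)}.$$
The lemma follows because $J(\bar\pi)\le J_{\max}\le1$ and $\gamma/(1+\gamma)\ge\alpha_0$. ∎

### D.2 Teachers That Restore One Another

Fix $\varepsilon\in(0,1/4)$ and $t\in(0,1)$. Define
$$z_-=e^{\varepsilon D},\qquad z_+=e^{(1-\varepsilon)D},\qquad z_*=tz_++(1-t)z_-,\qquad t'=\frac{tz_+}{z_*},\qquad T=\lceil D\rceil .$$
A *test* is a set $\mathcal A\subseteq\{0,1\}^m$. A block of $m$ tokens *passes* if it lies in $\mathcal A$ and *fails* otherwise. The two error probabilities are
$$\beta=\mathrm{Ber}(t)^{\otimes m}(\mathcal A),\qquad \rho=\mathrm{Ber}(t')^{\otimes m}(\mathcal A^c).$$
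Set $T_0=1$ if $m=1$ and $\mathcal A=\{1\}$. Otherwise set $T_0=T$.

We use the inequality of Harris (1960): for finitely many independent bits, the probability of an intersection of increasing events is at least the product of their probabilities.

**Lemma 4 (From a test to a pool).** Let $n>T_0$ be an integer, and suppose that
$$nm\le C,\qquad \beta\le\frac{\varepsilon}{5n},\qquad T\rho\le\frac14 .$$
Put $q=(T\rho)^{n-T_0}$. For every integer $N\ge1$, there are $C$ $D$-tilted teachers on $\{0,1\}^{mN}$, a hard router and an event $E$ with
$$\max_j\pi_j(E)\le e^{D-N},\qquad \pi_w(E)\ge(1-2\rho)(1-q)^N .$$
Consequently, $\alpha(C,D)\le2q$.

*Proof.* We construct $n$ groups of $m$ teachers. Any remaining teachers are duplicates.

**Construction.** The base emits independent $\mathrm{Ber}(t)$ tokens. Each teacher $j$ has a *value* $z_j(s)$, which is a martingale under the base and starts at $z_*$. We set
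$$\pi_j(y)=\frac{\pi_0(y)z_j(y)}{z_*},\qquad\text{so that}\qquad \pi_j(a\mid s)=\pi_0(a\mid s)\frac{z_j(sa)}{z_j(s)}.$$
Assumption 1 will follow once all values are shown to lie in $[1,K]$.

Split the response into $N$ blocks of length $m$. At the start of a block, a group is *ready* if all its values equal $z_*$. If no group is ready, the construction *halts*: all values stay fixed from then on, and the routing is arbitrary. Otherwise the first ready group is *active*, and values evolve as follows.

- The router assigns token $l$ of the block to member $l$ of the active group. At that token, this member's value jumps to $z_+$ on a $1$ and to $z_-$ on a $0$. It makes no other move during the block.
- Let $\psi(z)=\min(z_*,ez)$. An inactive teacher that starts the block at $z$ ends it at
$$\psi(z)\ \text{ if the block passes},\qquad z-\frac{\beta}{1-\beta}\big(\psi(z)-z\big)\ \text{ if it fails}.$$
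Within the block, its value is the conditional expectation of this final value under the base.

Both rules define martingales. Until the construction halts, the routed tokens are independent $\mathrm{Ber}(t')$ variables.

**The values stay in range.** A failing block makes the active group unready. It fixes inactive values equal to $z_*$ and moves all other inactive values away from $z_*$. So it reduces the number of ready groups by one, and at most $n$ failing blocks can occur consecutively before a halt.

Let $d=\min(1,D)$. For $z\in[1,K]$ we have $|\psi(z)-z|\le2dz$. Since $\beta\le1/40$, a failing block changes the logarithm of an inactive value by at most
$$\frac{4d\beta}{1-\beta}\le5d\beta\le\frac{\varepsilon d}{n}.$$
Suppose all values lie in $[z_-,z_+]$ before a run of failing blocks, as they do initially. By induction along the run, they remain in
$$[z_-e^{-\varepsilon d},\ z_+e^{\varepsilon d}]\subseteq[1,K].$$
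The next passing block sends active values to $z_\pm$. It sends each inactive value $z$ to $\psi(z)\in[z_-,z_*]$, because $ez\ge z_-$. This restores the hypothesis. Values within a block are averages of possible final values, so they also lie in $[1,K]$.

**Recovery.** A teacher finishes an active block at $z_-$ or $z_+$. While it is inactive, each passing block either resets it to $z_*$ or raises its logarithm by $1$ and leaves it below $z_*$. The failures preceding that pass lower its logarithm by at most $\varepsilon$. Since
$$T(1-\varepsilon)\ge\log(z_+/z_-),$$
it is reset within $T$ passes. It then stays at $z_*$ until it is next active. A teacher that finishes at $z_+$ is reset by the first subsequent pass.

Thus a group is ready once $T$ passes have followed its last active block. If that block itself passed, then $T_0$ passes suffice.

**Halting is unlikely.** Suppose that, for the first time, no group is ready after block $k$. The $n$ groups have distinct last active blocks. Those that passed are among the $T_0$ most recent passes. Each of the others is a failure followed by fewer than $T$ passes. Hence the following event occurs:
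$$S_k:\quad\text{reading backward from block }k\text{, we see }n-T_0\text{ failures before }T\text{ passes.}$$

Couple the routed response with $N$ independent $\mathrm{Ber}(t')^{\otimes m}$ blocks, so that they agree until a halt. We evaluate $S_k$ on these independent blocks. In the backward reading, each of the first $n-T_0$ failures is preceded by a run of between $0$ and $T-1$ passes. A union bound over the run lengths gives
$$\Pr(S_k)\le(T\rho)^{n-T_0}=q .$$

Let $E$ be the event that at least $N/2$ blocks pass. For the independent blocks, Markov's inequality gives $\Pr(E)\ge1-2\rho$. The events $E,S_1^c,\dots,S_N^c$ are increasing in the pass indicators, and the construction does not halt on their intersection. Harris's inequality gives
$$\pi_w(E)\ge(1-2\rho)(1-q)^N .$$

**The teachers rarely succeed.** Under the base,
$$\pi_0(E)\le2^N\beta^{N/2}\le10^{-N/2}\le e^{-N}.$$
Since $\pi_j\le K\pi_0$, we obtain $\pi_j(E)\le e^{D-N}$.

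Finally, take $R=\mathbf 1_E$ and let $N\to\infty$ in the definition of $\alpha$. This gives $\alpha(C,D)\le-\log(1-q)\le2q$. ∎

### D.3 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Write $S=(C-1)\sigma(D)\to\infty$. It suffices to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume that $C$ is constant or tends to infinity, and that $D\to D_\infty\in[0,\infty]$. If $D_\infty=\infty$, we may also assume that either $C\le D^3$ throughout or $C>D^3$ throughout.

**Upper bound on $\log(1/\alpha)$.** Lemma 3 gives
$$\log(1/\alpha)\le\log\Gamma+\log(1+\log\Gamma)+\log Q+O(1).$$
If $C$ is constant, then $D\to\infty$, $\log\Gamma\le(C-1)D\sim S$ and $Q\le C$. If $C\to\infty$, then $\log\Gamma\le C\sigma(D)\sim S$ and
$$\log Q\le D=O(1+\sigma(D))=o(S).$$
In both cases, $\log(1/\alpha)\le(1+o(1))S$.

**Lower bound on $\log(1/\alpha)$.** Fix $\varepsilon\in(0,1/4)$. Implied constants may depend on $\varepsilon$ and on the subsequence.

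*Case 1: $D\to\infty$ and $C\le D^3$.* Take $m=1$, $n=C$, $\mathcal A=\{1\}$ and $t=\beta=\varepsilon/(5C)$. Then $T_0=1$ and
$$\rho=\frac{(1-t)z_-}{z_*}\le\frac{5C}{\varepsilon}\,e^{-(1-2\varepsilon)D}.$$
So $T\rho\to0$, Lemma 4 eventually applies, and
$$\log(1/q)\ge(C-1)\big((1-2\varepsilon)D-O(\log D)\big)=(1-2\varepsilon-o(1))S .$$

*Case 2: $D$ is bounded, or $D\to\infty$ and $C>D^3$.* Take
$$n=\lceil T/\varepsilon\rceil,\qquad m=\lfloor C/n\rfloor,\qquad \sigma'=\sigma((1-2\varepsilon)D).$$
Let $t\in(0,1)$ attain the maximum in (6) that defines $\sigma'$. Let $X$ be the log-likelihood ratio of $\mathrm{Ber}(t)^{\otimes m}$ to $\mathrm{Ber}(t')^{\otimes m}$. Each token contributes $\log(z_*/z_+)$ or $\log(z_*/z_-)$. Under the base, $X$ therefore has mean $m\sigma'$ and variance at most $mD^2/4$.

Use the test $\mathcal A=\{X\le(1-\varepsilon)m\sigma'\}$. Chebyshev's inequality and a change of measure give
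$$\beta\le\frac{D^2}{4\varepsilon^2m\sigma'^2},\qquad \rho=\mathbb E_{\pi_0}\big[e^{-X}\mathbf 1_{\mathcal A^c}\big]\le e^{-(1-\varepsilon)m\sigma'} .$$
We check that $n\beta\to0$.

- If $D$ is bounded, then $n=O(1)$, $\sigma'=\Theta(D^2)$ and $CD^2\to\infty$. So $n\beta=O(1/(CD^2))$.
- If $D\to\infty$ and $C>D^3$, then $n=O(D)$, $\sigma'=\Theta(D)$ and $m=\Omega(D^2)$. So $n\beta=O(1/D)$.

In both situations, $nm\sim C-1$, $m\sigma'\to\infty$ and $\log T=o(m\sigma')$. Lemma 4 eventually applies. Since $n-T_0\ge(1-\varepsilon)n$,
$$\log(1/q)\ge\big((1-\varepsilon)^2-o(1)\big)(C-1)\sigma'. \tag{14}$$
According as $D_\infty$ is zero, finite and positive, or infinite, the ratio $\sigma'/\sigma(D)$ tends to
$$(1-2\varepsilon)^2,\qquad \frac{\sigma((1-2\varepsilon)D_\infty)}{\sigma(D_\infty)},\qquad\text{or}\qquad 1-2\varepsilon .$$
Each of these tends to $1$ as $\varepsilon\to0$.

In both cases $\alpha\le2q$, and $\varepsilon$ was arbitrary. Hence $\log(1/\alpha)\ge(1-o(1))S$. ∎

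*Proof of Corollary 2.* If $J_{\max}\le\delta$ and $J(\pi_w)\ge J_0$, then Lemma 3 gives $\log(1/\delta)\le\log(2/J_0)/\alpha_0$. For fixed $D$ and $J_0$, this implies
$$\log\log(1/\delta)\le C\sigma(D)+O(\log C),$$
which is the required lower bound on $C^\star(\delta)$.

Conversely, fix $\zeta>0$ and take
$$C=\Big\lceil(1+\zeta)\frac{\log\log(1/\delta)}{\sigma(D)}\Big\rceil,\qquad N=\lceil D+\log(1/\delta)\rceil .$$
Use the test from Case 2 with $\varepsilon$ sufficiently small. Then $\rho\to0$, and (14) gives $q\le(\log(1/\delta))^{-1-\zeta/2}$ for small $\delta$. Thus $Nq\to0$. With $R=\mathbf 1_E$, Lemma 4 gives $J_{\max}\le\delta$ and $J(\pi_w)\to1$. Letting $\zeta\to0$ completes the proof. ∎
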